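\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Statistical limits of measuring role swaps in football formations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tracking data can be modeled by $d$ Gaussian roles that are handed to the players through a hidden random permutation. The probability that no swap occurs has been proposed as an index of tactical rigidity. We study how many independent frames are needed to estimate it when the role centers are known and every role has covariance $\sigma^2I_2$. For every large formation that fills a disc with spacing of order one, for fixed accuracy and for $1\le\sigma\le d^{1/8}$, the answer is $\exp(\Theta((d\sigma^4)^{1/3}))$. If at most $s$ permutations are used, with $s\ge de^{\sigma^2}$, the exponent becomes $\Theta(\min\{\log s,(d\sigma^4)^{1/3}\})$. The lower bound comes from random swaps along Delaunay edges whose average displacements cancel. For a fixed formation with distinct centers, the number of frames grows polynomially as $\sigma\to\infty$. For accuracy below $1/d!$, we compute the power of $\sigma$ exactly from the Hilbert function of the centers. For constant accuracy at most $1/3$, we show that the largest power over all formations is of order $d^{3/2}$.
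\end{abstract}

\section{Introduction}

Two football teams can use the same formation in very different ways. In one, every player keeps his position throughout the game. In the other, wingers change sides and midfielders rotate. Methods for detecting formations from tracking data must therefore distinguish players from roles, see \citet{bialkowski}. \citet{baouan} does so with a Gaussian mixture whose latent variable is a permutation of the roles. He proves identifiability, assumes that few permutations matter, selects them, and fits their weights. The weight of the identity, which is the probability of no swap, then serves to rank Ligue~1 teams by rigidity. The estimates range from $61\%$ to $87\%$.

Identifiability gives no indication of the amount of data that this index requires. It also leaves open whether a better algorithm could dispense with the assumption that few permutations matter. We answer these questions in the favorable case where the $d$ role centers are known and all roles have the known covariance $\sigma^2I_2$. There are three results.
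\begin{enumerate}
\item For every large, evenly spread formation and $1\le\sigma\le d^{1/8}$, we construct two laws on permutations, with no-swap probabilities close to $1$ and close to $0$, that cannot be told apart with fewer than $\exp(c(d\sigma^4)^{1/3})$ frames.
\item We show that this exponent has the optimal order at fixed accuracy. We also determine the order of the exponent when at most $s$ permutations are used, for every $s\ge de^{\sigma^2}$.
\item For a fixed formation and $\sigma\to\infty$, we find the exact power of $\sigma$ when the accuracy $\eps$ is below $1/d!$. For every $\eps\le1/3$, we show that the worst power over all formations has order $\min\{d^2,d^{3/2}\sqrt{\log(1/\eps)}\}$.
\end{enumerate}

The closest earlier work concerns population recovery, where one estimates the probability of a binary string of length $d$ from samples whose bits are flipped independently. If each bit keeps a correlation $\nu$ with its true value, and $d^{-1/4}\lesssim\nu\le1/2$, then $\exp(\Theta((d/\nu^2)^{1/3}))$ samples are necessary and sufficient at small fixed accuracy, see \citet{psw} and \citet{dos}. The cube root in our bounds has the same origin as theirs. A swap of two neighbors resembles a bit with $\nu\asymp1/\sigma$, which would suggest the exponent $(d\sigma^2)^{1/3}$. The true exponent is larger by a factor $\sigma^{2/3}$, because a player can swap in several directions whose effects cancel. These swaps compete for the same players, so the hard laws cannot be built from independent bits. We build them from the measure of \citet{shearer} on matchings, with the cotangent weights of the Delaunay graph, see \citet{pp}.

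For laws with small support on binary strings, \citet{dst}, building on \citet{lz}, obtain a bound that is polynomial in the support size, with a degree that grows with the noise. We borrow their idea of filtering out distant atoms. In our Gaussian setting, a rank argument then gives a degree that does not depend on the noise. Sparse laws on permutations are also studied by \citet{dos2}, with noise that acts on the permutation itself.

At high noise, the sample size in latent variable models is known to be governed by the first informative moment, see \citet{bandeira} and \citet{balanov}. That literature mainly estimates the signal, whereas our target is the law of the group element. Our contribution in this regime is to compute the degree of that moment. The tools come from orbit harmonics, see \citet{gh}, and from the descent basis of \citet{gs}. Throughout, we use moment matching and Hermite polynomial estimators in the manner of \citet{cailow}.

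Section~\ref{sec:model} describes the model, and Section~\ref{sec:results} states and discusses the results. In the Appendix, Section~\ref{app:lower} constructs the hard laws, Section~\ref{app:upper} constructs the estimators, and Section~\ref{app:proofs} proves the theorems.

\section{Modeling role swaps}
\label{sec:model}

\subsection{The probability of no swap}

A \emph{formation} is a matrix $\mu\in\R^{d\times2}$ whose rows $\mu_1,\dots,\mu_d$ are distinct, with $d\ge2$. We identify $\R^{d\times2}$ with $\R^{2d}$, denote the Euclidean norm by $|\cdot|$, and write $[d]=\{1,\dots,d\}$. In the model of \citet{baouan} with common covariance $\sigma^2I_2$, a frame is distributed as
\[
Y=\Pi\mu+\sigma Z .
\]
Here $Z$ is standard Gaussian in $\R^{2d}$, and $\Pi$ is an independent permutation matrix with unknown law $w_Q=P(\Pi=Q)$. The probability of no swap is $w_I$, where $I$ is the identity.

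For $0<\eps<1/2$, let $N_s(\mu,\sigma,\eps)$ be the smallest $n$ for which some estimator $\hat w_I$, based on $n$ independent frames, satisfies
\[
P_w(|\hat w_I-w_I|\le\eps)\ge3/4
\]
for every law $w$ with at most $s$ nonzero weights. The estimator may be randomized and may use $\mu$, $\sigma$ and $s$. We write $N=N_{d!}$ when $w$ is unrestricted. Lower bounds on these quantities also apply to any larger model, for instance one with unknown or unequal covariances.

It is convenient to standardize the frames. Put
\[
\theta_Q=\frac{Q\mu-\mu}{\sigma},\qquad V=\frac{Y-\mu}{\sigma}=\theta_\Pi+Z,\qquad \ell_\theta(v)=e^{\langle\theta,v\rangle-|\theta|^2/2}.
\]
The density of $V$ with respect to the standard Gaussian measure is $L_w=\sum_Qw_Q\ell_{\theta_Q}$. Norms $\|\cdot\|_p$ and expectations of functions on $\R^{2d}$ refer to this Gaussian measure. In particular,
\begin{equation}
\label{eq:gauss}
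\E[\ell_\theta\ell_{\theta'}]=e^{\langle\theta,\theta'\rangle},\qquad \|\ell_\theta\|_3=e^{|\theta|^2}.
\end{equation}

\subsection{Geometry of a formation}

A formation is \emph{separated} if $|\mu_k-\mu_l|\ge1$ for all $k\ne l$. This fixes the unit of length, so that $\sigma$ measures the overlap between neighboring roles. For $\rho\ge1$, a separated formation is \emph{$\rho$-regular} if there is a disc of radius $\sqrt d/\rho$ in which every point lies within distance $\rho$ of some $\mu_k$. Square grids are $4$-regular. The definition requires no lattice structure or symmetry.

The \emph{Hilbert function} $H_\mu(j)$ is the dimension of the space of vectors $(p(\mu_1),\dots,p(\mu_d))$, where $p$ ranges over the polynomials on $\R^2$ of degree at most $j$. It satisfies
\begin{equation}
\label{eq:hilbert}
\min\{d,j+1\}\le H_\mu(j)\le\min\Big\{d,\binom{j+2}{2}\Big\},
\end{equation}
with equality on the left for collinear centers and on the right for generic centers. We define
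\[
D(\mu)=\sum_{j\ge0}\big(d-H_\mu(j)\big).
\]

\section{Results and discussion}
\label{sec:results}

\subsection{Large formations}

The first theorem determines the logarithm of the number of frames, up to constant factors, for every large regular formation.

\begin{theorem}
\label{thm:main}
Fix $\rho\ge1$ and $0<\eps<1/2$. There are positive constants $c,C,d_0$, depending only on $\rho$ and $\eps$, with the following property. For every $\rho$-regular formation with $d\ge d_0$, every $1\le\sigma\le d^{1/8}$ and every integer $s\ge de^{\sigma^2}$,
\[
c\min\big\{\log s,\,(d\sigma^4)^{1/3}\big\}\le\log N_s(\mu,\sigma,\eps)\le C\min\big\{\log s,\,(d\sigma^4)^{1/3}\big\}.
\]
In particular, $N(\mu,\sigma,\eps)=\exp(\Theta((d\sigma^4)^{1/3}))$ for these $\mu$ and $\sigma$.
\end{theorem}

Thus parsimony cannot simply be dropped, whatever computing power is available. In the range of the theorem, the cost is polynomial in $s$ until $\log s$ reaches order $(d\sigma^4)^{1/3}$. Beyond that point, which is far below $\log d!$, a bound on the support no longer changes the order of the exponent. The lower bound rests on the following example.

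\begin{proposition}
\label{prop:pair}
Fix $\rho\ge1$ and $0<\delta<1/4$. There are $c,d_0>0$ such that, for every $\rho$-regular formation with $d\ge d_0$ and every $1\le\sigma\le d^{1/8}$, there are laws $w^{(0)}$ and $w^{(1)}$ with
\[
w^{(0)}_I\ge1-\delta,\qquad w^{(1)}_I\le2\delta,\qquad \|L_{w^{(0)}}-L_{w^{(1)}}\|_1\le\exp\big(-c(d\sigma^4)^{1/3}\big).
\]
Both laws use only disjoint swaps of roles at distance at most $2\rho$ from each other.
\end{proposition}

The idea is as follows. A local swap changes the mean of the standardized frame by order $1/\sigma$. We choose the swap frequencies so that these changes almost cancel at every role. The remaining signal is a change in second moments of order $1/\sigma^2$. When swaps have intensity $t$, the logarithm of the second moment of the likelihood ratio is then $O(dt^2/\sigma^4)$. We prove this also for complex $t$, which allows us to hide the intensity by matching moments.

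The matching upper bounds hold without regularity and for all $\sigma\ge1$.

\begin{proposition}
\label{prop:upper}
For $0<\eps<1/2$ there is $C=C(\eps)$ such that, for every separated formation, every $\sigma\ge1$ and every $s\ge1$,
\begin{align}
\log N(\mu,\sigma,\eps)&\le C\big(\sigma^2+(d\sigma^4)^{1/3}\big),\label{eq:dense}\\
\log N_s(\mu,\sigma,\eps)&\le C\big(\sigma^2+\log s+\log d\big).\label{eq:sparse}
\end{align}
\end{proposition}

The estimator behind \eqref{eq:dense} is an average of a function of $|Y-\mu|$. It uses one number per frame and never lists or selects a permutation.

\subsection{Strongly overlapping roles}

We now fix the formation and let the overlap grow. At fine accuracy, the cost is determined by the Hilbert function of the role centers.

\begin{theorem}
\label{thm:hilbert}
For every formation $\mu$ and every $0<\eps<1/d!$, there are $c,C>0$, depending on $\mu$ and $\eps$, such that
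\[
c\,\sigma^{2D(\mu)}\le N(\mu,\sigma,\eps)\le C\sigma^{2D(\mu)}\qquad\text{for all }\sigma\ge1 .
\]
\end{theorem}

For eleven players, \eqref{eq:hilbert} shows that the cost ranges from $\sigma^{48}$ for a generic formation to $\sigma^{110}$ for a collinear one. The accuracy $1/11!$ is far finer than is needed in practice, but the lower bound also applies to any subset of the roles, since the other players can be kept fixed. For example, a back four with collinear centers forces $N\ge c\sigma^{12}$ as soon as $\eps<1/24$.

At coarser accuracy, we determine the order of the worst power over all formations.

\begin{theorem}
\label{thm:worst}
There are universal constants $c,C>0$ with the following property. Let $d\ge8$, $0<\eps\le1/3$ and $\Gamma=\min\{d^2,d^{3/2}\sqrt{\log(1/\eps)}\}$. Every formation satisfies
\[
\limsup_{\sigma\to\infty}\frac{\log N(\mu,\sigma,\eps)}{\log\sigma}\le C\Gamma .
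\]
If $q>0$ is small enough in terms of $d$ and $\eps$, the formation $\mu_k=(q^k,0)$ satisfies
\[
\liminf_{\sigma\to\infty}\frac{\log N(\mu,\sigma,\eps)}{\log\sigma}\ge c\Gamma .
\]
\end{theorem}

For comparison, a polynomial of degree $O(\sqrt d)$ singles out one binary string to constant accuracy. The proof shows that singling out one arrangement of $d$ points in the plane can require degree of order $d^{3/2}$.

\begin{remark}
\citet{baouan} also assumes that the identity has substantial probability. This does not remove the lower bounds. Replacing each frame, with probability $\alpha$, by a simulated frame without swaps turns $w$ into $\alpha\delta_I+(1-\alpha)w$ and adds at most one atom. Hence an estimator with accuracy $(1-\alpha)\eps$ under the constraint $w_I\ge\alpha$ yields one with accuracy $\eps$ without it.
\end{remark}

\section{Conclusion}

The probability of no swap is identifiable, but it can be very costly to estimate even when the formation is known. For large regular formations with $1\le\sigma\le d^{1/8}$, the cost at fixed accuracy is $\exp(\Theta((d\sigma^4)^{1/3}))$, and swaps between neighbors already force it. A bound on the number of permutations makes the cost polynomial at fixed overlap. For a fixed formation, the cost is polynomial in the overlap, with a power that depends on the geometry of the centers.

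These are worst-case results over the law of the permutation. Their constants are not calibrated to real matches, and they do not show that any published estimate is inaccurate. We have also not determined the exponent for regular formations when $\sigma>d^{1/8}$ and $d$ grows. Since noise can be added to the data, Theorem~\ref{thm:main} gives $\log N\ge c\sqrt d$ in that range, but we do not know whether \eqref{eq:dense} stays sharp up to $\sigma=\sqrt d$.

\begin{thebibliography}{99}
\bibitem[Balanov et al.(2026)]{balanov} Balanov, A., Bendory, T., and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.
\bibitem[Bandeira et al.(2023)]{bandeira} Bandeira, A.~S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A., and Wein, A.~S. (2023). Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.}, 66.
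\bibitem[Baouan(2025)]{baouan} Baouan, A. (2025). Statistical analysis of team formation and player roles in football. arXiv:2502.03342.
\bibitem[Bargmann(1961)]{bargmann} Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.}, 14.
\bibitem[Bialkowski et al.(2016)]{bialkowski} Bialkowski, A., Lucey, P., Carr, P., Matthews, I., Sridharan, S., and Fookes, C. (2016). Discovering team structures in soccer from spatiotemporal data. \emph{IEEE Trans. Knowl. Data Eng.}, 28.
\bibitem[Buhrman et al.(1999)]{bcwz} Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. In \emph{FOCS}.
\bibitem[Cai and Low(2011)]{cailow} Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39.
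\bibitem[De et al.(2017)]{dos} De, A., O'Donnell, R., and Servedio, R.~A. (2017). Sharp bounds for population recovery. arXiv:1703.01474.
\bibitem[De et al.(2021)]{dos2} De, A., O'Donnell, R., and Servedio, R.~A. (2021). Learning sparse mixtures of permutations from noisy information. In \emph{COLT}.
\bibitem[De et al.(2016)]{dst} De, A., Saks, M., and Tang, S. (2016). Noisy population recovery in polynomial time. In \emph{FOCS}. arXiv:1602.07616.
\bibitem[Devroye and Lugosi(2001)]{dl} Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.
\bibitem[Garsia and Haiman(1996)]{gh} Garsia, A.~M. and Haiman, M. (1996). Some natural bigraded $S_n$-modules and $q,t$-Kostka coefficients. \emph{Electron. J. Combin.}, 3.
\bibitem[Garsia and Stanton(1984)]{gs} Garsia, A.~M. and Stanton, D. (1984). Group actions on Stanley--Reisner rings and invariants of permutation groups. \emph{Adv. Math.}, 51.
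\bibitem[Lovett and Zhang(2015)]{lz} Lovett, S. and Zhang, J. (2015). Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions. In \emph{STOC}.
\bibitem[Pinkall and Polthier(1993)]{pp} Pinkall, U. and Polthier, K. (1993). Computing discrete minimal surfaces and their conjugates. \emph{Experiment. Math.}, 2.
\bibitem[Polyanskiy et al.(2017)]{psw} Polyanskiy, Y., Suresh, A.~T., and Wu, Y. (2017). Sample complexity of population recovery. In \emph{COLT}. arXiv:1702.05574.
\bibitem[Scott and Sokal(2005)]{ss} Scott, A.~D. and Sokal, A.~D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.}, 118.
\bibitem[Shearer(1985)]{shearer} Shearer, J.~B. (1985). On a problem of Spencer. \emph{Combinatorica}, 5.
\bibitem[de Wolf(2008)]{dewolf} de Wolf, R. (2008). A note on quantum algorithms and the minimal degree of $\epsilon$-error polynomials for symmetric functions. \emph{Quantum Inf. Comput.}, 8.
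\end{thebibliography}

\appendix

\section{Balanced random swaps}
\label{app:lower}

In this section we prove Proposition~\ref{prop:pair}. The formation is $\rho$-regular, $d$ is large, and $1\le\sigma\le d^{1/8}$. Until the last subsection, all constants depend only on $\rho$.

\subsection{Weights on the Delaunay graph}

For a pair $e=\{k,l\}$, write $\theta_e=\theta_Q$, where $Q$ is the transposition of $k$ and $l$. Row $k$ of $\theta_e$ is $(\mu_l-\mu_k)/\sigma$, row $l$ is its opposite, and the other rows vanish.

\begin{lemma}
\label{lem:weights}
There are a graph on $[d]$ with edge set $\mathcal E$ and maximum degree at most $C$, and weights $b_e\in(0,1]$, such that $|\mu_k-\mu_l|\le2\rho$ for all $\{k,l\}\in\mathcal E$ and
\[
\sum_{e\in\mathcal E}b_e\ge cd,\qquad \Big|\sum_{e\in\mathcal E}b_e\theta_e\Big|^2\le\frac{C}{\sigma^2}.
\]
\end{lemma}

\begin{proof}
Center the disc of radius $R=\sqrt d/\rho$ at the origin, and assume $R\ge16\rho$. Call $k$ inner if $|\mu_k|\le3R/4$. The Voronoi cell of an inner role contains the disc of radius $1/2$ around $\mu_k$. It is also contained in the disc of radius $\rho$ around $\mu_k$. Otherwise, by convexity, it would contain a point $x$ with $\rho<|x-\mu_k|\le2\rho$. Then $|x|\le R$, so another center would be closer to $x$.

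The cell is therefore a convex polygon with perimeter between $3$ and $7\rho$. Each side is shared with a role $l$ such that $|\mu_k-\mu_l|\le2\rho$, and has length $a_{kl}=a_{lk}\le2\rho$. The outward unit normals of a polygon, weighted by the side lengths, sum to zero:
\begin{equation}
\label{eq:closed}
\sum_la_{kl}\frac{\mu_l-\mu_k}{|\mu_l-\mu_k|}=0 .
\end{equation}

Put $m_{kl}=(\mu_k+\mu_l)/2$ and $\chi(x)=(1-2|x|/R)_+$. Let $\mathcal E$ consist of the pairs whose cells share a side and for which $|\mu_k-\mu_l|\le2\rho$ and $|m_{kl}|<R/2$. Both endpoints of such a pair are inner. By separation, the degrees are at most $(4\rho+1)^2$. Define
\[
b_{\{k,l\}}=\frac{\chi(m_{kl})\,a_{kl}}{2\rho\,|\mu_k-\mu_l|}\in(0,1].
\]
For an inner role $k$ and any Voronoi neighbor $l$, we have $|\chi(m_{kl})-\chi(\mu_k)|\le2\rho/R$. By \eqref{eq:closed}, row $k$ of $\sigma\sum_eb_e\theta_e$ then has norm at most $7\rho/R$. The rows of the other roles vanish. Summing over the rows gives the second bound.

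If $|\mu_k|\le R/8$, then $\chi(m_{kl})\ge1/2$ for all Voronoi neighbors $l$, so $\sum_lb_{\{k,l\}}\ge3/(8\rho^2)$. The discs of radius $\rho$ around these centers cover the disc of radius $R/16$. There are thus at least $(R/16\rho)^2$ such centers, which gives the first bound.
\end{proof}

\subsection{A law on matchings}

We need an estimate for sums over families of disjoint sets. Its proof is the classical induction on ratios of partition functions, see \citet{ss}, with the first-order term kept explicit.

\begin{lemma}
\label{lem:polymer}
Let $\omega(\gamma)$ be real numbers indexed by the nonempty subsets $\gamma\subseteq[d]$. For $U\subseteq[d]$, let $\Xi(U)$ be the sum of $\prod_i\omega(\gamma_i)$ over all unordered families of pairwise disjoint nonempty subsets of $U$, including the empty family. Suppose that
\[
\sum_{\gamma\ni k}2^{|\gamma|}|\omega(\gamma)|\le\eta\le\tfrac12\qquad\text{for every }k .
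\]
Then $\Xi(U)>0$ for every $U$, and $\Xi([d])\le\exp\big(\sum_\gamma\omega(\gamma)+d\eta^2\big)$.
\end{lemma}

\begin{proof}
We show by induction on $|U|$ that $\Xi(U)>0$ and that $r(U,k)=\Xi(U)/\Xi(U\setminus\{k\})$ lies in $[1-\eta,1+\eta]$ for $k\in U$. Splitting the families according to the set that contains $k$, if any, gives
\[
r(U,k)=1+\sum_{k\in\gamma\subseteq U}\omega(\gamma)q_\gamma,\qquad q_\gamma=\frac{\Xi(U\setminus\gamma)}{\Xi(U\setminus\{k\})}.
\]
By induction, $q_\gamma$ is a product of $|\gamma|-1$ numbers, each in $(0,2]$ and within $2\eta$ of $1$. Hence $0<q_\gamma\le2^{|\gamma|}$ and $|q_\gamma-1|\le2^{|\gamma|}\eta$. The first bound closes the induction. The second gives
\[
r(U,k)\le\exp\Big(\sum_{k\in\gamma\subseteq U}\omega(\gamma)+\eta^2\Big).
\]
Multiplying these inequalities for $U=[k]$ and $k=1,\dots,d$ finishes the proof.
\end{proof}

A matching is a set $M\subseteq\mathcal E$ of disjoint edges. Let $Q_M$ be the product of its transpositions, let $U_M$ be the set of roles it does not cover, and put $b_M=\prod_{e\in M}b_e$.

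Apply Lemma~\ref{lem:polymer} with $\omega(e)=-tb_e$ for $e\in\mathcal E$ and $\omega=0$ on all other sets, and call the resulting function $\Xi_t$. The hypothesis holds with $\eta=Ct$ for $0\le t\le t_0$, where $t_0>0$ is a small constant. Shearer's measure gives $Q_M$ the weight
\[
w^t_{Q_M}=t^{|M|}b_M\,\Xi_t(U_M)=\sum_{S\supseteq M}(-1)^{|S\setminus M|}t^{|S|}b_S\ \ge0 ,
\]
and gives the other permutations weight zero. Here and below, $M,S,S'$ range over matchings. For arbitrary numbers $x_e$,
\begin{equation}
\label{eq:generating}
\sum_Mw^t_{Q_M}\prod_{e\in M}x_e=\sum_St^{|S|}b_S\prod_{e\in S}(x_e-1).
\end{equation}
Taking $x_e=1$ shows that $w^t$ is a probability law. At $t=0$ it is concentrated on $I$. By Lemmas~\ref{lem:weights} and~\ref{lem:polymer}, after decreasing $t_0$,
\begin{equation}
\label{eq:noswap}
w^t_I=\Xi_t([d])\le\exp(-cdt+Cdt^2)\le e^{-c_1dt},\qquad0\le t\le t_0 .
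\end{equation}

Disjoint edges involve disjoint rows, so $\ell_{\theta_{Q_M}}=\prod_{e\in M}\ell_{\theta_e}$. Taking $x_e=\ell_{\theta_e}$ in \eqref{eq:generating} gives $L_{w^t}=\Lambda_t$, where
\[
\Lambda_z=\sum_Sz^{|S|}b_S\,g_S,\qquad g_S=\prod_{e\in S}(\ell_{\theta_e}-1).
\]
This is a polynomial in $z$, which we now bound at complex arguments.

\begin{lemma}
\label{lem:complex}
After decreasing $t_0$ if necessary, $\|\Lambda_z\|_2\le\exp(Cd|z|^2/\sigma^4)$ for all complex $z$ with $|z|\le t_0$.
\end{lemma}

\begin{proof}
We have
\begin{equation}
\label{eq:square}
\|\Lambda_z\|_2^2=\sum_{S,S'}z^{|S|}\bar z^{|S'|}b_Sb_{S'}\E[g_Sg_{S'}].
\end{equation}
Call $(S,S')$ connected if the edges of $S\cup S'$ form a nonempty connected graph, and call $j=|S|+|S'|$ its size. Let $\omega(\gamma)$ be the sum of the terms of \eqref{eq:square} over the connected pairs with vertex set $\gamma$. It is real, because exchanging $S$ and $S'$ conjugates a term. The rows of $Z$ are independent, so every term factors over the components of $S\cup S'$. Hence \eqref{eq:square} equals $\Xi([d])$ for these weights.

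Put $\kappa_{ef}=e^{\langle\theta_e,\theta_f\rangle}-1$, which vanishes for disjoint edges. Since $|\theta_e|^2\le8\rho^2/\sigma^2$ and $\sigma\ge1$,
\[
|\kappa_{ef}|\le C\sigma^{-2},\qquad|\kappa_{ef}-\langle\theta_e,\theta_f\rangle|\le C\sigma^{-4}.
\]
By \eqref{eq:gauss} and inclusion--exclusion,
\[
\E[g_Sg_{S'}]=\sum_{A\subseteq S,\,A'\subseteq S'}(-1)^{|S\setminus A|+|S'\setminus A'|}\prod_{(e,f)\in A\times A'}(1+\kappa_{ef})
=\sum_{\mathcal R}\prod_{(e,f)\in\mathcal R}\kappa_{ef},
\]
where $\mathcal R$ ranges over the subsets of $S\times S'$ that project onto both $S$ and $S'$.

A connected pair of size $1$ thus contributes zero. A connected pair of size $2$ has the form $(\{e\},\{f\})$, and its expectation is $\kappa_{ef}$. For size $j\ge3$, every $\mathcal R$ has at least two elements. Moreover, at most $2j$ pairs $(e,f)\in S\times S'$ have $\kappa_{ef}\ne0$, because an edge meets at most two edges of a matching. It follows that $|\E[g_Sg_{S'}]|\le C^j\sigma^{-4}$ for $j\ge3$.

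A connected pair of size $j$ covers at most $j+1$ roles. At most $C^j$ such pairs cover a given role: the degrees are bounded, $S\cup S'$ is traced by a walk of length at most $2j$ from that role, and each edge belongs to $S$, to $S'$ or to both. Summing a geometric series, the hypothesis of Lemma~\ref{lem:polymer} holds with $\eta=C|z|^2\sigma^{-2}$ when $t_0$ is small. In the same way,
\[
\sum_\gamma\omega(\gamma)\le|z|^2\sum_{e,f}b_eb_f\kappa_{ef}+\frac{Cd|z|^3}{\sigma^4}
\le|z|^2\Big|\sum_eb_e\theta_e\Big|^2+\frac{Cd|z|^2}{\sigma^4}\le\frac{Cd|z|^2}{\sigma^4}.
\]
The second step uses that only $O(d)$ pairs of edges meet. The last uses Lemma~\ref{lem:weights} and $\sigma^2\le d$. Since also $d\eta^2\le Cd|z|^2/\sigma^4$, Lemma~\ref{lem:polymer} gives the result.
\end{proof}

\subsection{Hiding the intensity of the swaps}

\paragraph{Proof of Proposition~\ref{prop:pair}.}
Constants may now also depend on $\delta$. For a small constant $\beta>0$, put
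\[
K=\lfloor\beta(d\sigma^4)^{1/3}\rfloor,\qquad t_1=\frac{\log(1/\delta)}{c_1d},\qquad T=\frac{K^2t_1}{\delta}.
\]
For large $d$ we have $K\ge1$ and $t_1\le T$. With $C$ independent of $\beta$,
\begin{equation}
\label{eq:T}
T\le C\beta^2(\sigma^8/d)^{1/3}\le C\beta^2,\qquad dT^2/\sigma^4\le C\beta^3K .
\end{equation}
This is where $\sigma\le d^{1/8}$ is needed. We take $\beta$ small enough that $2T\le t_0$.

By the Markov brothers' inequality, every real polynomial $p$ of degree at most $K$ satisfies
\[
|p(0)-p(t_1)|\le\frac{2K^2t_1}{T}\max_{[0,T]}|p|=2\delta\max_{[0,T]}|p| .
\]
The Hahn--Banach and Riesz theorems give a signed measure $\lambda$ on $[0,T]$, of total variation at most $2\delta$, such that $p(0)-p(t_1)=\int p\,d\lambda$ for all these $p$. Taking $p=1$ shows that its positive and negative parts have the same mass $m\le\delta$. The probability measures
\[
\nu_0=\frac{\delta_0+\lambda_-}{1+m},\qquad\nu_1=\frac{\delta_{t_1}+\lambda_+}{1+m},
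\]
where $\delta_x$ is the point mass at $x$, have equal moments up to order $K$. Define $w^{(i)}=\int w^t\,d\nu_i(t)$. Then $w^{(0)}_I\ge1-\delta$, and \eqref{eq:noswap} gives $w^{(1)}_I\le2\delta$.

Write $\Lambda_z=\sum_jz^jA_j$. Cauchy's formula on the circle $|z|=2T$, together with Lemma~\ref{lem:complex} and \eqref{eq:T}, gives $\|A_j\|_2\le(2T)^{-j}e^{C\beta^3K}$. The moments of order $j$ of $\nu_0$ and $\nu_1$ differ by at most $T^j$. Therefore
\[
\|L_{w^{(0)}}-L_{w^{(1)}}\|_1\le\sum_{j>K}T^j\|A_j\|_2\le2^{-K}e^{C\beta^3K}\le e^{-K/2}
\]
when $\beta$ is small enough. \qed

\section{Two estimators}
\label{app:upper}

In this section we prove Proposition~\ref{prop:upper}. We first recall some properties of the transform of \citet{bargmann}. Let $G(\zeta)=\sum_\alpha G_\alpha\zeta^\alpha$ be a real power series in $2d$ variables with $\|G\|_*^2=\sum_\alpha\alpha!\,G_\alpha^2<\infty$. Put $\hat G=\sum_\alpha G_\alpha\mathrm{He}_\alpha$, where $\mathrm{He}_\alpha$ are the Hermite polynomials. Their orthogonality and the expansion $\ell_\theta=\sum_\alpha\theta^\alpha\mathrm{He}_\alpha/\alpha!$ give
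\begin{equation}
\label{eq:unbiased}
\|\hat G\|_2=\|G\|_*,\qquad\E\,\hat G(\theta+Z)=\E[\hat G\ell_\theta]=G(\theta).
\end{equation}
Let $\xi\in\mathbb C^{2d}$ have independent $\mathcal N(0,1/2)$ real and imaginary parts, so that $\E[\xi^\alpha\bar\xi^{\alpha'}]=\alpha!\,\one_{\alpha=\alpha'}$. For a polynomial $G$ we have $\hat G(v)=\E\,G(v+iZ)$. The transform thus commutes with translations and orthogonal maps, and
\begin{equation}
\label{eq:second}
\E\,\hat G(\theta+Z)^2=\|G(\theta+\cdot)\|_*^2=\E|G(\theta+\xi)|^2 .
\end{equation}

Both estimators rely on the function
\[
F(\zeta)=\sum_{k\ge0}\frac{(-a^2)^k}{(2k+1)!}\Big(\sum_j\zeta_j^2\Big)^k,\qquad a=\frac{8\sigma}{\eps}.
\]
For real $\theta$ it equals $\sin(a|\theta|)/(a|\theta|)$. Separation gives $|\theta_Q|\ge1/\sigma$ for $Q\ne I$, so
\begin{equation}
\label{eq:bias}
F(0)=1,\qquad|F(\theta_Q)|\le\eps/8\quad\text{for }Q\ne I .
\end{equation}

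\subsection{Arbitrary laws}

\paragraph{Proof of \eqref{eq:dense}.}
The partial sums of $F$ are bounded by $e^{a|\zeta|}$. By \eqref{eq:second} and dominated convergence, $\|F\|_*<\infty$. Their transforms converge to $\hat F$ in $L^2$, hence almost everywhere along a subsequence. So $\hat F$ is radial, and Fatou's lemma gives $\E\,\hat F(\theta+Z)^2\le\E|F(\theta+\xi)|^2$. We bound the right side uniformly over real $\theta$.

By rotation, assume $\theta=(r,0,\dots,0)$, and put $W=\sum_{j\ge2}\xi_j^2$. Then $F(\theta+\xi)=\sin(u)/u$ with $u^2=(r+\xi_1)^2+W$. We have $|\sin(u)/u|\le e^{|\operatorname{Im}u|}$. Also $(\operatorname{Im}u)^2=\psi(u^2)$, where $\psi(x)=(|x|-\operatorname{Re}x)/2$ is subadditive and at most $|x|$. Hence
\[
|F(\theta+\xi)|^2\le\exp\big(2a|\operatorname{Im}\xi_1|\big)\exp\big(2a\sqrt{|W|}\big).
\]
The two factors are independent, and the first has mean at most $2e^{a^2}$.

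Each of $\operatorname{Re}W$ and $\operatorname{Im}W$ is a sum of $2d-1$ independent products of two independent standard normal variables. Its moment generating function is $(1-t^2)^{-(2d-1)/2}\le e^{2dt^2}$ for $|t|\le1/2$. Since $|W|/2\le\max\{|\operatorname{Re}W|,|\operatorname{Im}W|\}$, we get $\E e^{t|W|/2}\le4e^{2dt^2}$ for $0<t\le1/2$. Now use $2a\sqrt{|W|}\le2a^2/t+t|W|/2$ with $t=\min\{1/2,(a^2/d)^{1/3}\}$. This yields
\[
\E\,\hat F(\theta+Z)^2\le8\exp\big(5a^2+4(da^4)^{1/3}\big).
\]
By \eqref{eq:unbiased} and \eqref{eq:bias}, the average of $\hat F(V)$ over the frames estimates $w_I$ with bias at most $\eps/8$. Chebyshev's inequality gives \eqref{eq:dense}. \qed

\subsection{Laws with few permutations}

\paragraph{Proof of \eqref{eq:sparse}.}
We first show that if $w$ and $w'$ each have at most $s$ atoms and $|w_I-w'_I|\ge\eps$, then
\begin{equation}
\label{eq:modulus}
\|L_w-L_{w'}\|_1\ge\eta:=(\eps/4)^4(8s)^{-3}(2s)^{-2}e^{-10a^2}.
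\end{equation}
Let $\mathcal S$ be the set of the at most $2s$ vectors $\theta_Q$ with $w_Q+w'_Q>0$. Put $r=\sqrt{2\log(4s)}$ and
\[
A=\{v:\langle v,\theta\rangle\le r|\theta|\text{ for all }\theta\in\mathcal S\},\qquad\phi(\theta)=P(2\theta/\sqrt5+Z\in A).
\]
A union bound gives $\phi(0)\ge1/2$. For $\theta\in\mathcal S$, the Gaussian tail bound and the inequality $(x-r)_+^2\ge x^2/2-r^2$ give $\phi(\theta)\le4se^{-|\theta|^2/5}$.

We use the standard splitting of a Gaussian observation into two independent ones. With an independent standard Gaussian $Z'$, let $V_1=(2V+Z')/\sqrt5$ and $V_2=(V-2Z')/\sqrt5$. Given $\Pi$, these are independent Gaussian vectors with identity covariance. The difference of the measures $P_w(V_1\in A,V_2\in\cdot)$ and $P_{w'}(V_1\in A,V_2\in\cdot)$ therefore has density
\[
h=\sum_Q(w_Q-w'_Q)\,\phi(\theta_Q)\,\ell_{\theta_Q/\sqrt5}.
\]
Data processing gives $\|h\|_1\le\|L_w-L_{w'}\|_1$, and \eqref{eq:gauss} gives $\|h\|_3\le8s$.

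Let $P_k$ be the orthogonal projection of $(\R^{2d})^{\otimes k}$ onto the span of $\{\theta^{\otimes k}:\theta\in\mathcal S\}$, with $P_0=1$. Define
\[
G(\zeta)=\sum_{k\ge0}\frac{(-5a^2)^k}{(2k+1)!}\,(\zeta^{\otimes k})^\top P_k\,\zeta^{\otimes k}.
\]
Then $G(\theta/\sqrt5)=F(\theta)$ for all $\theta\in\mathcal S$. For any real tensor $B$ of order $j$, we have $\|\langle B,\zeta^{\otimes j}\rangle\|_*^2\le j!\,|B|^2$, since equality holds for the symmetrization of $B$. The squared Frobenius norm of $P_k$ is its rank, which is at most $2s$. Hence
\[
\|G\|_*^2\le2s\sum_k\frac{(5a^2)^{2k}}{(2k)!}\le2se^{5a^2}.
\]
By \eqref{eq:unbiased} and \eqref{eq:bias},
\[
|\E[h\hat G]|=\Big|\sum_Q(w_Q-w'_Q)\phi(\theta_Q)F(\theta_Q)\Big|\ge\frac\eps2-\frac\eps4=\frac\eps4 .
\]
On the other hand, $|\E[h\hat G]|\le\|h\|_2\|G\|_*\le\|h\|_1^{1/4}\|h\|_3^{3/4}\|G\|_*$ by H\"older's inequality. This proves \eqref{eq:modulus}.

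Let $m=\lceil8s/\eta\rceil$, and let $\mathcal W$ be the set of laws with at most $s$ atoms whose weights are multiples of $1/m$. Then $|\mathcal W|\le(d!\,(m+1))^s$. Every law with at most $s$ atoms is within $\ell^1$ distance $\eta/8$ of $\mathcal W$. The minimum distance estimator \citep[Chapter~6]{dl} returns $\hat w\in\mathcal W$ with
\[
\|L_{\hat w}-L_w\|_1\le3\min_{w'\in\mathcal W}\|L_{w'}-L_w\|_1+4\Delta,
\]
where $\Delta$ is the largest deviation between empirical and true probabilities over a fixed family of at most $|\mathcal W|^2$ sets. By Hoeffding's inequality, $\Delta\le\eta/8$ with probability at least $3/4$ once $n\ge C\eta^{-2}\log(2|\mathcal W|)$. On this event, \eqref{eq:modulus} forces $|\hat w_I-w_I|<\eps$. Taking the logarithm of this sample size gives \eqref{eq:sparse}. \qed

\section{Proofs of theorems}
\label{app:proofs}

\paragraph{Proof of Theorem~\ref{thm:main}.}
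The assumptions give $\sigma^2\le(d\sigma^4)^{1/3}$ and $\sigma^2+\log d\le\log s$. Since $N_s\le N$, the upper bound follows from Proposition~\ref{prop:upper}.

For the lower bound, choose $\delta>0$ with $3\delta+\eps<1/2$, and take $w^{(0)},w^{(1)}$ from Proposition~\ref{prop:pair}. In experiment $i\in\{0,1\}$, draw $s$ independent permutations from $w^{(i)}$. Let $\tilde w$ be their empirical law, and generate $n=N_s$ frames from $\tilde w$.

By Chebyshev's inequality, $|\tilde w_I-w^{(i)}_I|\le\delta$ except with probability $1/(4s\delta^2)$. For an estimator that achieves $N_s$, the probabilities of $\{\hat w_I>1/2\}$ in the two experiments therefore differ by at least $1/2-1/(2s\delta^2)$. This is at least $1/4$ for large $d$, because $s\ge d$.

Each frame uses one of the $s$ draws, chosen uniformly. Except with probability at most $n^2/(2s)$, the chosen indices are distinct. Given that event, the frames are independent with permutation law $w^{(i)}$. Consequently
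\[
\frac14\le\frac{n^2}{s}+n\exp\big(-c(d\sigma^4)^{1/3}\big).
\]
One of the two terms is at least $1/8$, which gives the lower bound for large $d$. The last assertion is the case $s=d!$. \qed

\medskip
For the other two theorems, let $D_\eps(\mu)$ be the smallest degree of a real polynomial $p$ on $\R^{2d}$ such that $|p(Q\mu)-\one_{Q=I}|\le\eps$ for all $Q$. The next lemma is the usual moment argument at high noise.

\begin{lemma}
\label{lem:degree}
For every formation $\mu$ and every $0<\eps<1/2$, there are $c,C>0$, depending on $\mu$ and $\eps$, such that $c\,\sigma^{2D_\eps(\mu)}\le N(\mu,\sigma,\eps)\le C\sigma^{2D_{\eps/2}(\mu)}$ for all $\sigma\ge1$.
\end{lemma}

\begin{proof}
Let $p$ attain $D_{\eps/2}(\mu)$, and put $G(\theta)=p(\mu+\sigma\theta)$. Then $\hat G(V)$ has bias at most $\eps/2$. By \eqref{eq:second}, its second moment is at most $\max_Q\E|p(Q\mu+\sigma\xi)|^2\le C\sigma^{2\deg p}$. Averaging over the frames gives the upper bound.

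Let $D=D_\eps(\mu)$, which is at least $1$. By linear programming duality, there are numbers $\nu_Q$ with $\sum_Q|\nu_Q|=1$ and $\nu_I>\eps$ such that $\sum_Q\nu_Qp(Q\mu)=0$ whenever $\deg p<D$. Then $w=2\nu_+$ and $w'=2\nu_-$ are probability laws with $w_I-w'_I>2\eps$.

The map $x\mapsto\ell_{x(Q\mu-\mu)}$ is smooth from $\R$ to $L^4$. Its derivative of order $j$ at $0$ is a polynomial of degree at most $j$ in $Q\mu$. Taylor's formula at $x=1/\sigma$ thus gives $\|L_w-L_{w'}\|_4\le C\sigma^{-D}$. By convexity, $\|1/L_{w'}\|_2\le\max_Q\|1/\ell_{\theta_Q}\|_2\le C$. The chi-square divergence for one frame satisfies
\[
\chi^2=\E\big[(L_w-L_{w'})^2/L_{w'}\big]\le C\sigma^{-2D}.
\]
A successful estimator forces the two laws of the sample to be at total variation distance at least $1/2$. This requires $(1+\chi^2)^n\ge2$, so $n\ge c\sigma^{2D}$.
\end{proof}

Below we identify $Q$ with the permutation $\pi$ such that $(Q\mu)_l=\mu_{\pi(l)}$.

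\paragraph{Proof of Theorem~\ref{thm:hilbert}.}
By Lemma~\ref{lem:degree}, it suffices to show that $D_\eps(\mu)=D(\mu)$ whenever $0<\eps<1/d!$.

Choose polynomials $f_1,\dots,f_d$ on $\R^2$ whose vectors of values at the centers are linearly independent, in such a way that the first $H_\mu(j)$ have degree at most $j$ for every $j$. Then $\sum_l\deg f_l\le D(\mu)$. Apply Gaussian elimination, subtracting from each $f_l$ only combinations of earlier ones. After rescaling, and relabeling roles and players together, we obtain $f_l(\mu_l)=1$ and $f_l(\mu_k)=0$ for $k<l$, with the same degree bounds. The product $\prod_lf_l(\mu_{\pi(l)})$ vanishes unless $\pi(l)\ge l$ for all $l$, that is, unless $\pi$ is the identity. So $p(y)=\prod_lf_l(y_l)$ shows that $D_\eps(\mu)\le D(\mu)$.

Conversely, every monomial on $\R^{2d}$ has the form $p(y)=\prod_lp_l(y_l)$, and
\[
\sum_Q\operatorname{sgn}(Q)\,p(Q\mu)=\det\big(p_l(\mu_k)\big)_{l,k}.
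\]
If this determinant is nonzero, then for each $j$ at least $d-H_\mu(j)$ of the $p_l$ have degree above $j$. In that case $\deg p\ge D(\mu)$. Every polynomial $p$ of degree below $D(\mu)$ therefore satisfies
\[
\sum_Q\operatorname{sgn}(Q)\big(\one_{Q=I}-p(Q\mu)\big)=1 .
\]
Its error is at least $1/d!$ at some $Q$. \qed

\paragraph{Proof of Theorem~\ref{thm:worst}.}
We use two published results.
\begin{itemize}
\item For $m\ge2$ and $0<\eps\le1/3$, let $A_\eps(m)$ be the smallest degree of a polynomial that approximates the indicator of one point of $\{0,1\}^m$ within $\eps$. Then $A_\eps(m)=\Theta(\min\{m,\sqrt{m\log(1/\eps)}\})$ with universal constants, see \citet{bcwz} and \citet{dewolf}.
\item For a permutation $\tau$ of $[d]$, let $\operatorname{Des}(\tau)=\{i:\tau(i)>\tau(i+1)\}$. The monomials
\[
B_\tau(x)=\prod_{i\in\operatorname{Des}(\tau)}x_{\tau(1)}\cdots x_{\tau(i)}
\]
form a basis of $\R[x_1,\dots,x_d]$ as a module over the symmetric polynomials, see \citet{gs}. The degree of $B_\tau$ is $\operatorname{maj}(\tau)=\sum_{i\in\operatorname{Des}(\tau)}i$.
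\end{itemize}

For the upper bound, take polynomials $p_l$ on $\R^2$ of degree at most $d-1$ with $p_l(\mu_k)=\one_{k=l}$. Substitute $p_1(y_1),\dots,p_d(y_d)$ into an approximation of the indicator of $(1,\dots,1)$. This gives $D_{\eps/2}(\mu)\le dA_{\eps/2}(d)\le C\Gamma$, and Lemma~\ref{lem:degree} applies.

For the lower bound, let $\mu^{(q)}_k=(q^k,0)$ and $D=\liminf_{q\to0}D_\eps(\mu^{(q)})$. These degrees are bounded integers. So $D_\eps(\mu^{(q)})\ge D$ for all small $q$, with equality along a sequence $q\to0$. By Lemma~\ref{lem:degree}, it suffices to prove $D\ge c\Gamma$.

The second coordinates vanish, so only polynomials in $x_l=q^{\pi(l)}$ matter. Symmetric polynomials do not depend on $\pi$. By the basis theorem and homogeneity, a polynomial of degree at most $D$ thus agrees, as a function of $\pi$, with a linear combination of the $B_\tau$ with $\operatorname{maj}(\tau)\le D$.

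Divide $B_\tau$ by $\prod_{i\in\operatorname{Des}(\tau)}q^{i(i+1)/2}$. The sum $\pi(\tau(1))+\dots+\pi(\tau(i))$ is at least $i(i+1)/2$, with equality exactly when $\pi(\tau([i]))=[i]$. As $q\to0$, the normalized monomial therefore converges to
\[
\beta_\tau(\pi)=\one\big\{\pi^{-1}([i])=\tau([i])\text{ for all }i\in\operatorname{Des}(\tau)\big\}.
\]
We have $\beta_\tau(\pi)=1$ exactly when the word $\pi^{-1}(1)\cdots\pi^{-1}(d)$ is obtained by rearranging each increasing run of $\tau(1)\cdots\tau(d)$. The word of $\tau$ is the lexicographically smallest such word. Hence the $d!\times d!$ matrix $(\beta_\tau(\pi))$, indexed by $\tau$ and $\pi^{-1}$ in lexicographic order, is triangular with unit diagonal. In particular, it is invertible.

Along the chosen sequence $q\to0$, the approximating polynomials have bounded values on the permutations. Since the limiting matrix is invertible, their coefficients in the normalized monomials are bounded too. Passing to a subsequence, we obtain
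\[
f=\sum_{\operatorname{maj}(\tau)\le D}u_\tau\beta_\tau\qquad\text{with}\qquad|f(\pi)-\one_{\pi=\mathrm{id}}|\le\eps\quad\text{for all }\pi .
\]

Let $J=\{d-1,d-3,\dots\}\cap[d/2,d]$, so that $|J|\ge\lfloor d/4\rfloor\ge2$. For $z\in\{0,1\}^J$, let $\pi_z$ be the product of the disjoint transpositions $(i,i+1)$ with $z_i=1$. The transposition $(j,j+1)$ preserves the set $[i]$ unless $j=i$. So $\beta_\tau(\pi_z)$ depends only on the variables $z_i$ with $i\in\operatorname{Des}(\tau)\cap J$. Each such $i$ contributes at least $d/2$ to $\operatorname{maj}(\tau)$, so there are at most $2D/d$ of them.

It follows that $z\mapsto f(\pi_z)$ is a polynomial of degree at most $2D/d$ that approximates the indicator of $z=0$ within $\eps$. Therefore $D\ge(d/2)A_\eps(|J|)\ge c\Gamma$. \qed

\end{document}
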